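\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The spectral distribution of general information-plus-noise type
matrices with heavy-tailed or sparse independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}$, where $R_n$ and
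$T_n\ge0$ are nonrandom, $X_n$ is $n\times N$ with independent entries, and
$n/N\to c>0$. We assume bounded truncated second moments, negligible truncated
means, and a tightness condition. The entries may have different laws and no
finite moment, and $T_n$ need not commute with $R_nR_n^*$. We prove that the
empirical spectral distribution of $C_n$ is almost surely asymptotic to a
nonrandom distribution. The latter is given by a system of equations in which
the noise is replaced by a diagonal matrix with independent infinitely divisible
entries. The system has exactly one solution at each point of the upper
half-plane, and the error decays like a power of $n$ if the tails and the
truncated means decay like powers. For identically distributed noise whose
normalized squared row norms have a stable limit, the system reduces to two
scalar equations. If these norms have any limit law, we show that the limiting
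spectrum of commuting models is determined by the joint eigenvalue distribution
of $T_n$ and $R_nR_n^*/N$ exactly when that law is a point mass.
\end{abstract}

\noindent\textbf{Keywords:} information-plus-noise matrix, heavy tails,
deterministic equivalent, Stieltjes transform.

\section{Introduction}

The empirical spectral distribution (ESD) $F^M$ of an $n\times n$ Hermitian
matrix $M$ gives mass $1/n$ to each eigenvalue. A weak limit of ESDs is called a
limiting spectral distribution (LSD). A distribution $F$ on the line is
determined by its Stieltjes transform
\[
m_F(z)=\int\frac{dF(x)}{x-z},\qquad z\in\C^+=\{z:\Im z>0\}.
\]
We write $\|F-F'\|$ for the uniform distance between two distribution functions
and $d_L(F,F')\le\|F-F'\|$ for their L\'evy distance.

This paper concerns the general information-plus-noise type matrix
\begin{equation}\label{model}
C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}.
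\end{equation}
Here $X_n=(x_{ij})$ is a random complex $n\times N$ matrix, $R_n$ is a nonrandom
signal and $T_n$ is nonrandom and nonnegative definite. For i.i.d.\ entries with
mean zero and variance one, the LSD goes back to \cite{MP,Sil} when $R_n=0$, and
to Dozier and Silverstein \cite{DS} when $T_n$ is scalar. Zhou, Bai and Hu
\cite{ZBH} assumed that $T_n$ commutes with $R_nR_n^*$ and that the empirical
distribution of the paired eigenvalues $(s,t)$ of $(R_nR_n^*/N,T_n)$ tends to a
distribution $H$. We call this a \emph{commuting model with limit $H$}. They
proved that, for such noise and $n/N\to c$, the LSD exists almost surely and its
Stieltjes transform $m$ is given by
\begin{equation}\label{zbh}
m=\int\frac{dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)},\qquad
g=\int\frac{t\,dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)}.
\end{equation}

For light-tailed noise, commutativity can be dropped if one asks for a
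deterministic equivalent, that is, for nonrandom $F_n$ asymptotic to $F^{C_n}$.
See Hachem, Loubaton and Najim \cite{HLN} for variance profiles and Wen et al.\
\cite{Wen} for separable correlations. Zhuang et al.\ \cite{ZZXS} allow each
column its own covariance, assuming bounded norms and $4+\epsilon$ moments. Local
spectral properties of noncentral models are studied in \cite{HHB}.

These deterministic equivalents depend on the noise only through its covariance.
This is no longer so for heavy-tailed or sparse noise. The undeformed ensembles
are treated in \cite{BAG,BL,BCC,Jung}. Belinschi, Dembo and Guionnet \cite{BDG}
covered stable tails with a profile, including \eqref{model} with $R_n=0$ and
$T_n=I$, and also diagonal perturbations.

For non-diagonal deformations, the closest work comes from traffic probability.
Male \cite{Male} obtained the joint limiting moments of heavy Wigner matrices and
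matrices that converge in traffic distribution, and showed that the spectrum of
the deformation does not determine the limit. Au et al.\ \cite{ACDGM} proved
asymptotic freeness over the diagonal for permutation invariant matrices,
possibly multiplied by a bounded profile, under norm or moment bounds. Imbert
\cite{Imb} gave a rate for the associated diagonal-valued Cauchy transform, and
\cite[Section 7.2]{BGM} discusses a Pastur equation over the diagonal for sparse
Wigner matrices. Freeness over the diagonal describes a sum through the
diagonal-valued distributions of the summands, one of which is the random matrix
itself.

Our main result is a closed system of equations for \eqref{model} whose only
inputs are $R_n$, $T_n$ and the laws of the $|x_{ij}|$. It applies to independent
entries under the normalization and tightness conditions (a)--(d) below. These
require neither identical distributions, nor a finite moment, nor any relation
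between $R_n$ and $T_n$. We prove uniqueness at every fixed $z\in\C^+$, and a
polynomial rate when the tails and truncated means decay polynomially. For
i.i.d.\ noise satisfying condition (e) below, we also find the stable analogue of
\eqref{zbh} and determine exactly when the LSD is a function of $H$. Our results
are global, and the exponent in the rate is small. They do not cover the
column-dependent covariances of \cite{ZZXS}.

The proof gradually exchanges the entries of $X_n$ for a random diagonal
potential. Interpolations of this kind come from diluted spin glasses
\cite{FL,PT}, and Poisson recursions for resolvents appear in \cite{BL,BCC}. The
main step is a stability estimate in a weighted Wasserstein distance built from
the solution itself. It uses the Ward identity to obtain a polynomial Gronwall
factor, as the method of characteristics does for light tails \cite{vSW}. We also
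borrow the amplification of a finite model from \cite{SV}. Our uniqueness proof
combines the comparison of imaginary parts in \cite{DS,ZBH} with the removal of a
subcritical set of large weights, which is used in \cite{BCC} to prove
self-adjointness.

Section~\ref{sec2} states the results. Section~\ref{sec3} proves the main
theorem, and Section~\ref{sec4} treats i.i.d.\ noise. Standard tools are
collected in the Appendix.

\section{Main result}\label{sec2}

The laws of the $x_{ij}$ may depend on $n$, $i$ and $j$. We make the following
assumptions.
\begin{itemize}
\item \textbf{Assumption (a)}: $c_n=n/N\to c\in(0,\infty)$.
\item \textbf{Assumption (b)}: For each $n$ the $x_{ij}$ are independent, and
$\sup_{n,i,j}\E\min(|x_{ij}|^2,N)<\infty$.
\item \textbf{Assumption (c)}:
$\mathfrak b_n:=N^{-1}\big(\sum_{i,j}|\E x_{ij}I_{(|x_{ij}|^2\le N)}|^2\big)^{1/2}\to0$.
\item \textbf{Assumption (d)}: $\lim_{\Lambda\to\infty}\limsup_n\tau_n(\Lambda)=0$, where
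\[
\tau_n(\Lambda)=\frac1n\sum_{i,j}\PP(|x_{ij}|^2>\Lambda N)
+F^{T_n}((\Lambda,\infty))+F^{R_nR_n^*/N}((\Lambda,\infty)).
\]
\end{itemize}

Put $A=R_n/\sqrt N$, $W=(w_{ij})=X_n/\sqrt N$, $T=T_n$ and $d=n+N$. We index
rows by $i\in I_1=\{1,\dots,n\}$ and columns by $j\in I_2=\{n+1,\dots,d\}$. The
indices $a,b$ run over $I_1\cup I_2$. For $z\in\C^+$ let $\zeta\in\C^+$ be its
square root, and set
\[
\cH(A)=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad
S=\begin{pmatrix}T^{1/2}&0\\0&I_N\end{pmatrix}.
\]
For a $d\times d$ matrix $V$ with $\Im V=(V-V^*)/2\ii\le0$, define
\[
Q[V]=\big(S(\cH(A)+V)S-\zeta I\big)^{-1},\qquad G[V]=SQ[V]S,\qquad
m[V]=\frac1{n\zeta}\sum_{i\in I_1}Q[V]_{ii}.
\]
The Schur complement formula gives $m_{F^{C_n}}(z)=m[\cH(W)]$.

A \emph{profile} is a family $\lambda=(\lambda_{ij})_{i\in I_1,j\in I_2}$ of
measures on $[0,\infty)$ with $\int(1+x)^{-1}\lambda_{ij}(dx)<\infty$. We set
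$\lambda_{ji}=\lambda_{ij}$, and $\lambda_{ab}=0$ if $a,b$ lie in the same block.
We write
\[
\lambda_{ab}(dx)=\sigma_{ab}^2\delta_0(dx)+x\,\Pi_{ab}(dx),
\]
with $\Pi_{ab}$ a measure on $(0,\infty)$. The profile of the noise is
$\lambda^W_{ij}(dx)=x\,\PP(|w_{ij}|^2\in dx)$.

The unknowns of our system are probability measures $\mu_1,\dots,\mu_d$ with
bounded support in $\overline{\C^+}$. For each ordered pair $(a,b)$ let
$\cP_{ab}$ be a Poisson process of points $(x,g)$ with intensity
$\Pi_{ab}\otimes\mu_b$, all these processes being independent. The system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
\xi_a&=\sum_b\Big(\sigma_{ab}^2\int g\,\mu_b(dg)+\sum_{(x,g)\in\cP_{ab}}xg\Big),
\qquad \Xi=\diag(\xi_1,\dots,\xi_d),\\
\mu_a&=\text{the law of }G[-\Xi]_{aa},\qquad a=1,\dots,d.
\end{aligned}\right.
\end{equation}

\begin{thm}\label{main}
\begin{enumerate}
\item[(i)] For any $n,N,R_n,T_n$, any profile $\lambda$ and any $z\in\C^+$, the
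system \eqref{sys} has exactly one solution. The function
$m^\lambda(z)=\E\,m[-\Xi]$ is the Stieltjes transform of a probability
distribution $F_n^\lambda$ on $[0,\infty)$.
\item[(ii)] Under Assumptions (a)--(d), the distributions $F_n=F_n^{\lambda^W}$
are tight, and $d_L(F^{C_n},F_n)\to0$ almost surely. In particular $C_n$ has an
LSD almost surely if and only if $F_n$ converges weakly, and then the limits agree.
\item[(iii)] Suppose in addition that $\mathfrak b_n=O(n^{-\nu})$ and
$\sup_n\tau_n(\Lambda)=O(\Lambda^{-\nu})$ for some $\nu>0$. Then almost surely
$d_L(F^{C_n},F_n)=O(n^{-\nu'})$, where $\nu'>0$ depends only on $\nu$.
\end{enumerate}
\end{thm}

\begin{remark}
Assumptions (a)--(d) hold in the setting of \cite{ZBH}. Assumption (c) is only a
choice of centering. Under (b) the truncated means are bounded. Moving them from
$X_n$ into $R_n$ preserves (b) and (d) and gives $\mathfrak b_n=O(N^{-1/2})$.
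\end{remark}

For identically distributed noise, a single limit law replaces the profile.
\begin{itemize}
\item \textbf{Assumption (e)}: For each $n$ the $x_{ij}$ are i.i.d.,
$\E x_{ij}I_{(|x_{ij}|^2\le N)}\to0$, and $\frac1N\sum_j|x_{1j}|^2$ converges in
distribution to a finite random variable $\cE$.
\end{itemize}
By the classical theory of nonnegative triangular arrays \cite[Chapter 15]{Kal},
\[
\E e^{-s\cE}=\exp\Big(-\sigma^2s-\int(1-e^{-sx})\Pi(dx)\Big)
\]
for some $\sigma^2\ge0$ and some L\'evy measure $\Pi$ on $(0,\infty)$. Moreover,
with $\ell=\sigma^2\delta_0+x\Pi(dx)$,
\begin{equation}\label{array}
\frac{N\lambda^W_{ij}(dx)}{1+x}\longrightarrow\frac{\ell(dx)}{1+x}
\quad\text{weakly on }[0,\infty).
\end{equation}
We write $\ell/N$ for the profile with all $\lambda_{ij}=\ell/N$.

\begin{thm}\label{iid}
Assume (a) and (e).
\begin{enumerate}
\item[(i)] If $\{F^{T_n}\}$ and $\{F^{R_nR_n^*/N}\}$ are tight, then
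$d_L(F^{C_n},F_n^{\ell/N})\to0$ almost surely.
\item[(ii)] Suppose $\E e^{-s\cE}=e^{-s^\beta}$ with $0<\beta\le1$. Let
$\cE_1,\dots,\cE_d$ be independent copies of $\cE$, and put
$\Xi_\gamma=\diag(\gamma_2\cE_1,\dots,\gamma_2\cE_n,\gamma_1\cE_{n+1},\dots,\gamma_1\cE_d)$.
For each $z\in\C^+$ the two equations
\begin{equation}\label{stable}
(-\ii\gamma_p)^\beta=\frac1N\sum_{a\in I_p}\E\big(-\ii\,G[-\Xi_\gamma]_{aa}\big)^\beta,
\qquad p=1,2,
\end{equation}
with principal branches, have exactly one solution
$\gamma=(\gamma_1,\gamma_2)\in(\overline{\C^+})^2$. The Stieltjes transform of
$F_n^{\ell/N}$ is $\E\,m[-\Xi_\gamma]$.
\item[(iii)] If $\cE$ is a constant $\sigma^2$, every commuting model with limit
$H$ has almost surely an LSD that depends only on $(c,\sigma^2,H)$. For
$\sigma=1$ it is the one given by \eqref{zbh}. If $\cE$ is not constant, there
are two commuting models with the same limit $H$ whose LSDs exist almost surely
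and are different.
\end{enumerate}
\end{thm}

\begin{remark}
Let the $y_{ij}$ be i.i.d.\ with $\PP(|y_{ij}|>u)$ regularly varying of index
$-\alpha$, $0<\alpha<2$. For a suitable $a_N=N^{1/\alpha+o(1)}$, the entries
$x_{ij}=\sqrt N y_{ij}/a_N$ satisfy (e) with $\beta=\alpha/2$. Their truncated
mean is $O(N^{1/2-\min(1,1/\alpha)+o(1)})$, so no centering is needed. Sparse
noise is covered as well. If $w_{ij}$ is drawn from a fixed law with probability
$\mathrm{const}/N$ and is zero otherwise, then (e) holds and $\cE$ is compound Poisson.
\end{remark}

\begin{remark}
For $\beta=1$ we have $\cE=1$, and $\Xi_\gamma$ is nonrandom. Put
$Q=Q[-\Xi_\gamma]$, $m=m[-\Xi_\gamma]$ and $g=\gamma_1/(c_n\zeta)$. Subtracting
the trace of the lower block of $QQ^{-1}=I$ from that of the upper block of
$Q^{-1}Q=I$ gives $\zeta\gamma_2=c_nzm+c_n-1$. So the upper block of $Q/\zeta$ is
\[
\Big(\frac{T^{1/2}AA^*T^{1/2}}{1+c_ng}-z(I+c_nmT)+(1-c_n)T\Big)^{-1}.
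\]
Its normalized traces against $I$ and $T$ are $m$ and $g$. For a commuting model
this is \eqref{zbh}, with $c$ and $H$ replaced by their finite-$n$ versions.
\end{remark}

Below, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the spectral, trace and
Frobenius norms of a matrix, and $e_a$ are the coordinate vectors. For a finite
signed measure $\kappa$, $\|\kappa\|_{\BL}$ is the supremum of $\int f\,d\kappa$
over $1$-Lipschitz $f$ with $|f|\le1$. The letter $K$ denotes absolute constants.
Given $\Lambda\ge2$, we write $u\lesssim v$ or $u=O_\Lambda(v)$ if
$|u|\le\Lambda^Kv$.

\section{Proof of Theorem \ref{main}}\label{sec3}

Theorem~\ref{uniq} below shows that \eqref{sys} has a unique solution, which
depends continuously on $\lambda$. Its proof is independent of the rest of this
section, and we use it freely.

\subsection{Truncation and centralization}

We reduce the theorem to the following estimate, in which
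\[
\varepsilon(W,\lambda)=N^{-1/10}+N^{-1/2}\|\E W\|_2
+\frac1N\sum_{i,j}\|\lambda^W_{ij}-\lambda_{ij}\|_{\BL}.
\]

\begin{prop}\label{core}
Let $W$ have independent entries, let $\lambda$ be a profile and let
$\Lambda\ge2$. Suppose that
\begin{enumerate}
\item[(1)] $\Lambda^{-1}\le n/N\le\Lambda$;
\item[(2)] all $\lambda_{ij}$ and $\lambda^W_{ij}$ are carried by $[0,\Lambda]$
and have mass at most $\Lambda^2/N$;
\item[(3)] $\|T\|\le\Lambda$ and $\Im\zeta\ge\Lambda^{-1}$.
\end{enumerate}
Then, for every $A$,
$|\E\,m[\cH(W)]-m^\lambda(z)|\le\Lambda^K\sqrt{\varepsilon(W,\lambda)}$.
\end{prop}

A hat denotes truncation at level $\Lambda\ge2$. Thus
$\hat w_{ij}=w_{ij}I_{(|w_{ij}|^2\le\Lambda)}$, and $\hat\lambda$ is the
restriction of $\lambda$ to $[0,\Lambda]$. In $\hat T$ the eigenvalues above
$\Lambda$ are set to zero, and in $\hat A$ the singular values above
$\sqrt\Lambda$ are set to zero. Let $\hat C_n$ and $\hat F_n^\lambda$ be built
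from the truncated data, and put
\[
\tau^\lambda(\Lambda)=\frac1n\sum_{i,j}\Pi_{ij}((\Lambda,\infty))
+F^{T}((\Lambda,\infty))+F^{AA^*}((\Lambda,\infty)).
\]
The rank of $W-\hat W$ is at most its number of nonzero entries, so
Lemma~\ref{rank} gives
\begin{equation}\label{trunc}
\|\E F^{C_n}-\E F^{\hat C_n}\|\le\tau^{\lambda^W}(\Lambda)=\tau_n(\Lambda).
\end{equation}

Call a profile \emph{simple} if all $\sigma_{ij}$ vanish and all $\Pi_{ij}$ are
finite. If $\lambda$ has compact support and $0<r\le1$, let $\lambda^{(r)}$ be
its image under $x\mapsto\max(x,r)$. This profile is simple, has the same masses
as $\lambda$, and converges to $\lambda$ in $\|\cdot\|_{\BL}$ as $r\to0$.

\begin{lemma}\label{amp}
For every profile, $m^\lambda$ is the Stieltjes transform of a probability
distribution $F_n^\lambda$ on $[0,\infty)$, and
$\|F_n^\lambda-\hat F_n^\lambda\|\le\tau^\lambda(\Lambda)$.
\end{lemma}

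\begin{proof}
Keep $n,N$ fixed, and suppose first that $\lambda$ has compact support. Consider
the $kn\times kN$ model with matrices $I_k\otimes A$ and $I_k\otimes T$, whose
profile is $\lambda/k$ in each of the $k^2$ blocks. Its system \eqref{sys} is
solved by $k$ copies of $(\mu_a)$, so it has the same function $m^\lambda$.

Take $r=k^{-1/2}$. The measures $\Pi_{ij}^{(r)}$ of $\lambda^{(r)}$ have mass
$O(\sqrt k)$. So for large $k$ there is a $kn\times kN$ matrix $W_k$ with
independent symmetric entries whose profile is $\lambda^{(r)}/k$ in each block.
Apply Proposition~\ref{core} to this model, with a large parameter independent
of $k$. Since $\varepsilon\to0$ as $k\to\infty$, the Stieltjes transforms of the
expected ESDs converge to $m^\lambda$ on $\C^+$. These distributions have bounded
first moments, so they converge weakly to a probability distribution
$F_n^\lambda$ with transform $m^\lambda$.

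The truncation of $W_k$ is the matrix associated in the same way with
$\hat\lambda$. Hence \eqref{trunc}, applied to the amplified model, gives the
claimed bound as $k\to\infty$. If only the profile is truncated, only the first
term of $\tau^\lambda$ is needed.

For general $\lambda$, the last observation shows that the distributions attached
to $\lambda|_{[0,L]}$ are Cauchy in the uniform distance as $L\to\infty$. Their
limit is a probability distribution, and it has transform $m^\lambda$ by
Theorem~\ref{uniq}. The bound passes to the limit.
\end{proof}

\begin{lemma}\label{finite}
Let $W$ have independent entries, let $\lambda$ be a profile and let
$\Lambda\ge2$. If $\hat W$ and $\hat\lambda$ satisfy conditions (1) and (2), then
\[
d_L(\E F^{C_n},F_n^\lambda)\le\tau_n(\Lambda)+\tau^\lambda(\Lambda)
+K\Lambda^{-1}+\Lambda^K\sqrt{\varepsilon(\hat W,\hat\lambda)}.
\]
\end{lemma}

\begin{proof}
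By \eqref{trunc} and Lemma~\ref{amp}, it suffices to compare
$F=\E F^{\hat C_n}$ with $F'=\hat F_n^\lambda$. We have
\begin{equation}\label{mean}
\int x\,dF(x)\le\frac{2\Lambda}n\big(\|\hat A\|_2^2+\E\|\hat W\|_2^2\big)\le4\Lambda^3.
\end{equation}
Convolve $F$ and $F'$ with the Cauchy law of scale $v=\Lambda^{-2}$. Each moves
by at most $\Lambda^{-1}$ in $d_L$. The resulting densities are
$p(u)=\pi^{-1}\Im m_F(u+\ii v)$ and $p'(u)=\pi^{-1}\Im m_{F'}(u+\ii v)$. By
\eqref{mean}, their total variation distance satisfies
\[
\int(p-p')_+\,du\le K\Lambda^{-1}+\int_{|u|\le2\Lambda^4}|p-p'|\,du.
\]
For $z=u+\ii v$ in this range, $\Im\zeta\ge v/(2\sqrt{|z|})\ge\Lambda^{-6}$. Now
apply Proposition~\ref{core} with $\Lambda^6$ in place of $\Lambda$.
\end{proof}

Part (i) of Theorem~\ref{main} follows from Theorem~\ref{uniq} and
Lemma~\ref{amp}. For (ii) and (iii), let $\Lambda$ exceed $2$, all $c_n^{\pm1}$
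and the supremum in (b). Then $\E|\hat w_{ij}|^2\le\Lambda^2/N$ and
$\PP(|w_{ij}|>1)\le\Lambda/N$. The latter gives
\begin{equation}\label{cent}
N^{-1/2}\|\E\hat W\|_2\le\mathfrak b_n+\Lambda^2N^{-1/2}.
\end{equation}
Lemma~\ref{finite} with $\lambda=\lambda^W$ therefore yields
\[
d_L(\E F^{C_n},F_n)\le2\tau_n(\Lambda)+K\Lambda^{-1}
+\Lambda^K(N^{-1/10}+\mathfrak b_n)^{1/2}.
\]
For (ii), let $n\to\infty$ and then $\Lambda\to\infty$. Tightness follows from
\eqref{trunc} and \eqref{mean}. For (iii), take $\Lambda$ to be a sufficiently
small power of $n$, with exponent depending only on $\nu$. In both cases
Lemma~\ref{rank} allows us to replace $\E F^{C_n}$ by $F^{C_n}$.

It remains to prove Proposition~\ref{core}. Write
$\varepsilon=\varepsilon(W,\lambda)$. The difference to be estimated is at most
$2\Lambda^2$, so we may assume that $\varepsilon\le\Lambda^{-K_0}$ for any fixed
absolute $K_0$.

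We may also center $W$. By \eqref{res}, passing to $W-\E W$ changes $m[\cH(W)]$ by
$O_\Lambda(N^{-1}\|\E W\|_1)=O_\Lambda(\varepsilon)$. If $f$ is $1$-Lipschitz and
$|f|\le1$, the gradient of $w\mapsto|w|^2f(|w|^2)$ is $O_\Lambda(|w|)$ on
$|w|^2\le4\Lambda$. So centering moves $\lambda^W_{ij}$ by
$O_\Lambda(N^{-1/2}|\E w_{ij}|)$ in $\|\cdot\|_{\BL}$. The Cauchy--Schwarz
inequality then gives $\varepsilon(W-\E W,\lambda)\lesssim\varepsilon$, and
(1)--(3) hold for $W-\E W$ with $4\Lambda$ in place of $\Lambda$.

Finally, by Theorem~\ref{uniq} we may replace $\lambda$ by $\lambda^{(r)}$ and
let $r\to0$ at the end. From now on, therefore, $\E W=0$ and $\lambda$ is simple.

\subsection{Completing the proof}

Put $\eta=\Lambda^{-2}$ and $D=\{g:\eta|g|^2\le\Im g\}$. By Lemma~\ref{basic},
this disc contains every $G[V]_{aa}$. Let $(\mu_a)$ solve \eqref{sys}.

For $0\le t\le1$, let $W_t$ have independent entries, each distributed as
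$w_{ij}$ with probability $t$ and equal to zero otherwise. Independently, let
$\Xi_t=\diag(\xi_{a,t})$ be defined by the first line of \eqref{sys} with
intensities $(1-t)\Pi_{ab}\otimes\mu_b$. Set
\[
V_t=\cH(W_t)-\Xi_t,\qquad \mu_{a,t}=\text{the law of }G[V_t]_{aa}.
\]
In law, $V_0=-\Xi$ and $V_1=\cH(W)$. Also $\mu_{a,0}=\mu_a$. We shall show that
$\mu_{a,t}$ stays close to $\mu_a$ on average over $a$.

Let $B$ be either $I$ or $S$. Let $f_1,\dots,f_d$ be smooth real functions on
$\C$ with first derivatives $O_\Lambda(1)$ and second derivatives
$O_\Lambda(M)$, where $M\ge1$. Write the differential of $f_k$ at $y$ as
$u\mapsto\Re(f_k'(y)u)$, so that $|f_k'|=|\nabla f_k|$. With $Q=Q[V]$, define
\begin{gather*}
Z=BQB,\qquad U=BQS,\qquad U'=SQB,\\
\Phi(V)=\sum_{k=1}^df_k(Z_{kk}),\qquad Y[V]=U'\diag\big(f_k'(Z_{kk})\big)U.
\end{gather*}
All these matrices have norm $O_\Lambda(1)$. By \eqref{res} they are Lipschitz in
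$V$ for the spectral norm, with constant $O_\Lambda(M)$ for $Y$ and
$O_\Lambda(1)$ for the others. Also by \eqref{res}, the differential of $\Phi$ in
the direction $-se_ae_a^*$ is $\Re(sY_{aa})$. For $x\in[0,\Lambda]$ and $g\in D$ put
\[
\chi_a(x,g;V)=\int_0^1\Re\big(g\,Y[V-uxg\,e_ae_a^*]_{aa}\big)\,du.
\]
This function is $O_\Lambda(1)$ and is Lipschitz in $(x,g,V)$ with constant
$O_\Lambda(M)$. It satisfies
\begin{equation}\label{chi}
x\chi_a(x,g;V)=\Phi(V-xg\,e_ae_a^*)-\Phi(V),\qquad
|\nabla_g\chi_a|=\big|Y[V-xg\,e_ae_a^*]_{aa}\big|.
\end{equation}

The next lemma says that one entry of the noise, even a large one, acts like two
diagonal potentials.

\begin{lemma}\label{edge}
There are functions $\epsilon_{ij}(V)\ge0$, Lipschitz in $V$ with constant
$O_\Lambda(M)$ and satisfying $\sum_{i,j}\epsilon_{ij}(V)\lesssim MN^{3/2}$, with
the following property. If $J=we_ie_j^*+\bar we_je_i^*$ and
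$x=|w|^2\le\Lambda$, then
\begin{align*}
\Phi(V+J)-\Phi(V)={}&-\Re(wY_{ji}+\bar wY_{ij})\\
&+x\chi_i(x,G_{jj};V)+x\chi_j(x,G_{ii};V)+O_\Lambda(x\epsilon_{ij}(V)),
\end{align*}
where $G=G[V]$ and $Y=Y[V]$.
\end{lemma}

\begin{proof}
Let $\alpha_{ka}=|U_{ka}|+|U'_{ak}|$ and
\[
\epsilon_{ij}=|G_{ij}|+|G_{ji}|+|Y_{ij}|+|Y_{ji}|
+M\sum_k\alpha_{ki}\alpha_{kj}(\alpha_{ki}^2+\alpha_{kj}^2).
\]
The rows and columns of $G$, $Y$ and $\alpha$ have Euclidean norm $O_\Lambda(1)$,
hence $\ell^1$ norm $O_\Lambda(\sqrt N)$. This gives the bound on
$\sum\epsilon_{ij}$. The columns of $\alpha$ are $O_\Lambda(1)$-Lipschitz in $V$
for the Euclidean norm, which gives the Lipschitz bound.

Assume $w\ne0$. By \eqref{res},
\[
Z[V+J]=Z-U\Theta U',\qquad \Theta=J-JG[V+J]J,\qquad (I+JG)\Theta=J.
\]
Regard $J$ and $\Theta$ as $2\times2$ matrices indexed by $\{i,j\}$, and let
$\Gamma$ be the corresponding submatrix of $G$. Then
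$\Theta=(J^{-1}+\Gamma)^{-1}$. If $\Gamma$ is replaced by its diagonal part
$\Gamma^0$, this becomes
\[
\Theta^0=\frac1{1-xG_{ii}G_{jj}}
\begin{pmatrix}-xG_{jj}&w\\\bar w&-xG_{ii}\end{pmatrix}.
\]
We have $\|\Theta\|\lesssim|w|$ by definition and $\|\Theta^0\|\lesssim|w|$ by
\eqref{den}. Hence $\Theta-\Theta^0=\Theta(\Gamma^0-\Gamma)\Theta^0$ has trace
norm $O_\Lambda(x(|G_{ij}|+|G_{ji}|))$. The trace norm bounds the sum of the
moduli of the diagonal entries, so using $\Theta^0$ in place of $\Theta$ changes
$\Phi(V+J)$ by $O_\Lambda(x\epsilon_{ij})$.

Now $-(U\Theta^0U')_{kk}=u_k+v_k+r_k$, where
\[
u_k=\frac{xG_{jj}U_{ki}U'_{ik}}{1-xG_{ii}G_{jj}},\quad
v_k=\frac{xG_{ii}U_{kj}U'_{jk}}{1-xG_{ii}G_{jj}},\quad
r_k=-\frac{wU_{ki}U'_{jk}+\bar wU_{kj}U'_{ik}}{1-xG_{ii}G_{jj}}.
\]
Thus $u_k\lesssim x\alpha_{ki}^2$, $v_k\lesssim x\alpha_{kj}^2$ and
$r_k\lesssim\sqrt x\,\alpha_{ki}\alpha_{kj}$. With $y=Z_{kk}$, Taylor's formula gives
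\begin{align*}
f_k(y+u_k+v_k+r_k)-f_k(y)={}&[f_k(y+u_k)-f_k(y)]+[f_k(y+v_k)-f_k(y)]+\Re(f_k'(y)r_k)\\
&+O_\Lambda\big(M|u_kv_k|+M|r_k|(|u_k|+|v_k|+|r_k|)\big).
\end{align*}
Sum over $k$. By \eqref{SM} and \eqref{chi}, the two brackets give
$x\chi_i(x,G_{jj};V)$ and $x\chi_j(x,G_{ii};V)$. The remainders give
$O_\Lambda(x\epsilon_{ij})$. The linear terms give
\[
-\Re\frac{wY_{ji}+\bar wY_{ij}}{1-xG_{ii}G_{jj}}
=-\Re(wY_{ji}+\bar wY_{ij})+O_\Lambda(x\epsilon_{ij}).\qedhere
\]
\end{proof}

\begin{lemma}\label{deriv}
Let $h_{b,t}(g)=\sum_a\int\E\chi_a(x,g;V_t)\,\lambda_{ab}(dx)$. Then
$|\nabla h_{b,t}|\lesssim1$ on $D$, and
\[
\frac1N\frac d{dt}\E\Phi(V_t)=\frac1N\sum_b\int h_{b,t}\,d(\mu_{b,t}-\mu_b)
+O_\Lambda(M\varepsilon).
\]
\end{lemma}

\begin{proof}
The gradient bound follows from \eqref{chi} and condition (2). Let $V_t^{ij}$ be
$V_t$ with the $(i,j)$ entry of $W_t$ set to zero. Let
$J_{ij}=w_{ij}e_ie_j^*+\bar w_{ij}e_je_i^*$, with $w_{ij}$ independent of $V_t$.
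Differentiating the product law of $W_t$, and using Lemma~\ref{poisson} for
$\Xi_t$, we get
\begin{equation}\label{gen}
\frac d{dt}\E\Phi(V_t)=\sum_{i,j}\E\big[\Phi(V_t^{ij}+J_{ij})-\Phi(V_t^{ij})\big]
-\sum_b\int h_{b,t}\,d\mu_b.
\end{equation}
By Lemma~\ref{edge} and $\E w_{ij}=0$, the $(i,j)$ term equals
\[
\int\E\big[\chi_i(x,G[V]_{jj};V)+\chi_j(x,G[V]_{ii};V)
+O_\Lambda(\epsilon_{ij}(V))\big]_{V=V_t^{ij}}\,\lambda^W_{ij}(dx).
\]
We have $\E\|V_t-V_t^{ij}\|\le\E|w_{ij}|\lesssim N^{-1/2}$, and
$\lambda^W_{ij}$ has mass $O_\Lambda(1/N)$. So replacing $V_t^{ij}$ by $V_t$ in
all terms costs $O_\Lambda(M\sqrt N)$ in total. The $\epsilon_{ij}(V_t)$ then
contribute $O_\Lambda(M\sqrt N)$. Replacing $\lambda^W$ by $\lambda$ costs
$O_\Lambda(MN\varepsilon)$. The first sum in \eqref{gen} is therefore
\begin{equation}\label{kappa}
\sum_a\E\int\chi_a(x,g;V_t)\,\kappa_a(dx,dg)+O_\Lambda(MN\varepsilon),\qquad
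\kappa_a=\sum_b\lambda_{ab}\otimes\delta_{G[V_t]_{bb}}.
\end{equation}

Next we show that $\kappa_a$ concentrates. Let $\varphi$ be $1$-Lipschitz on
$\mathbb R\times\C=\mathbb R^3$. A change from $G$ to $G'$ changes
$\int\varphi\,d\kappa_a$ by $O_\Lambda(N^{-1}\|G-G'\|_1)$. If an entry of $W_t$
is changed from $w$ to $w'$, then $\|G-G'\|_1\lesssim|w-w'|$. If one $\xi_{b,t}$
is changed, then $G-G'$ has rank at most one, so $\|G-G'\|_1\lesssim1$.
Lemma~\ref{ES} gives $\operatorname{Var}\int\varphi\,d\kappa_a\lesssim1/N$.

Let $\varphi_r$ be a probability density on the ball of radius $r\le1$ in
$\mathbb R^3$, with Lipschitz constant $Kr^{-4}$. Convolving test functions with
$\varphi_r$ gives
\[
\E\|\kappa_a-\E\kappa_a\|_{\BL}\lesssim
r+\int\E\Big|\int\varphi_r(\cdot-y)\,d(\kappa_a-\E\kappa_a)\Big|\,dy
\lesssim r+r^{-4}N^{-1/2},
\]
because only a set of $y$ of volume $O_\Lambda(1)$ contributes. Take
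$r=N^{-1/10}$. We may then replace every $\kappa_a$ by $\E\kappa_a$ in
\eqref{kappa}, at total cost $O_\Lambda(MN\varepsilon)$. The resulting sum is
$\sum_b\int h_{b,t}\,d\mu_{b,t}$.
\end{proof}

Gronwall's inequality with the bound $|\nabla h_{b,t}|\lesssim1$ would lose a
factor $\exp(\Lambda^K)$. To avoid this we use the weights
\[
\rho_{b,t}(g)=\sum_a\iint\frac{\Im g'}{|1-xgg'|^2}\,\lambda_{ab}(dx)\,\mu_{a,t}(dg'),
\qquad g\in D.
\]

\begin{lemma}\label{weight}
Let $B=S$ and $\vartheta>0$. If
$|\nabla f_k|\le\vartheta\,(\eta+(1-t)\rho_{k,0})$ on $D$ for all $k$, then
$|\nabla h_{b,t}|\le\vartheta\rho_{b,t}$ on $D$ for all $b$.
\end{lemma}

\begin{proof}
Fix $a$, $x$ and $g$. Put $s=xg$, $G=G[V_t]$ and $G'=G[V_t-se_ae_a^*]$. By
\eqref{SM}, adding a point $(x',g')$ to one of the processes that define
$\xi_{k,t}$ divides both $G'_{ak}$ and $G'_{ka}$ by $1-x'g'G'_{kk}$. Since
$\Im\xi_{k,t}$ is the sum of $x'\Im g'$ over the points of these processes, the
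Mecke formula (Lemma~\ref{poisson}) gives
\[
\E\big[\Im\xi_{k,t}\,|G'_{ak}G'_{ka}|\big]
=(1-t)\,\E\big[\rho_{k,0}(G'_{kk})\,|G'_{ak}G'_{ka}|\big].
\]
For $B=S$ we have $Y[V_t-se_ae_a^*]_{aa}=\sum_kG'_{ak}f_k'(G'_{kk})G'_{ka}$. Hence
\begin{align*}
\E\big|Y[V_t-se_ae_a^*]_{aa}\big|
&\le\vartheta\,\E\sum_k(\eta+\Im\xi_{k,t})\frac{|G'_{ak}|^2+|G'_{ka}|^2}2\\
&\le\vartheta\,\E\big[\Im G'_{aa}-\Im s\,|G'_{aa}|^2\big]
=\vartheta\,\E\frac{\Im G_{aa}}{|1-xgG_{aa}|^2}.
\end{align*}
The second inequality is \eqref{ward}, and the equality uses
$G'_{aa}=G_{aa}/(1-sG_{aa})$. Integrate against $\lambda_{ab}(dx)$, sum over $a$
and use \eqref{chi}.
\end{proof}

We can now prove Proposition~\ref{core}. Put $\omega_a=\eta+\rho_{a,0}$. By
\eqref{den}, $\omega_a$ and its Lipschitz constant on $D$ are $O_\Lambda(1)$. So
there is $\theta=\Lambda^{-K_1}\le1/2$ with $\theta\omega_a\le\eta$ for all $a$. Then
\begin{equation}\label{theta}
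\eta+(1-t)\rho_{a,0}=t\eta+(1-t)\omega_a\ge(1-t+t\theta)\,\omega_a.
\end{equation}
Let $\mathcal F_a$ be the class of real continuous functions on $D$ that are
$C^1$ in its interior, with $|\nabla f|\le\omega_a$ there. Define
\[
\Delta(t)=\frac1N\sum_a\sup_{f\in\mathcal F_a}\int f\,d(\mu_{a,t}-\mu_a).
\]
Then $\Delta(0)=0$. The law of $V_t$ is continuous in $t$ in total variation, so
$\Delta$ is continuous.

The kernel in the definition of $\rho_{b,t}$ has gradient $O_\Lambda(1)$ in $g'$.
Since $\omega_a\ge\eta$ and $\lambda_{ab}$ has mass $O_\Lambda(1/N)$, we get
$|\rho_{b,t}-\rho_{b,0}|\lesssim\Delta(t)$ on $D$. Choose $K_2$ so that
$\Delta(t)\le\Lambda^{-K_2}$ implies $\rho_{b,t}\le\omega_b$ for all $b$. Let
$[0,t_*]$ be the largest initial subinterval of $[0,1]$ on which
$\Delta\le\Lambda^{-K_2}$.

Take functions $\tilde f_a\in\mathcal F_a$. Compose each with the nearest-point
projection onto $D$, which is $1$-Lipschitz, and mollify at scale
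$\sqrt\varepsilon$. The resulting $f_a$ satisfy our standing derivative bounds
with $M=\varepsilon^{-1/2}$. On $D$ we have
\[
|f_a-\tilde f_a|\lesssim\sqrt\varepsilon,\qquad
|\nabla f_a|\le\omega_a+O_\Lambda(\sqrt\varepsilon)\le2\omega_a,
\]
provided that $K_0$ is large. Take $B=S$, so that
$\E\Phi(V_t)=\sum_a\int f_a\,d\mu_{a,t}$. By \eqref{theta} and
Lemma~\ref{weight}, $\frac12(1-t+t\theta)h_{b,t}$ belongs to $\mathcal F_b$ for
$t\le t_*$. Integrating Lemma~\ref{deriv} and taking the supremum over the
$\tilde f_a$, we obtain
\[
\Delta(t)\le\Lambda^K\sqrt\varepsilon+\int_0^t\frac{2\Delta(u)}{1-u+u\theta}\,du,
\qquad t\le t_*.
\]
Since $\int_0^12(1-u+u\theta)^{-1}du\le4\log(1/\theta)$, Gronwall's inequality
gives $\Delta(t)\le\Lambda^{K+4K_1}\sqrt\varepsilon$ on $[0,t_*]$. For large $K_0$
this is less than $\Lambda^{-K_2}$. By continuity $t_*=1$, and so
$\Delta\lesssim\sqrt\varepsilon$ on $[0,1]$.

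Finally take $B=I$ and $M=1$. Let $f_a=\Re$ for all $a\in I_1$, or $f_a=\Im$ for
all $a\in I_1$, and let $f_a=0$ for $a\in I_2$. Lemma~\ref{deriv} gives
\[
\frac d{dt}\E\,m[V_t]\lesssim\Delta(t)+\varepsilon\lesssim\sqrt\varepsilon.
\]
Integration over $[0,1]$ proves Proposition~\ref{core}.\qed

\subsection{Unique solution to \eqref{sys}}

Here $n,N,A,T$ and $z$ are fixed. The symmetry of the profile plays no role, which
will be useful in Section~\ref{sec4}.

\begin{thm}\label{uniq}
Let $(\lambda_{ab})$ be any $d\times d$ array of measures on $[0,\infty)$ such that
the measures $(1+x)^{-1}\lambda_{ab}(dx)$ are finite. Then \eqref{sys} has
exactly one solution. The solution and $m^\lambda(z)$ are continuous under weak
convergence of these finite measures.
\end{thm}

\begin{proof}
Take $\eta=\Im\zeta/\|S\|^2$ and $D$ as in Lemma~\ref{basic}. Every solution lies
in the compact convex set $\mathcal M$ of $d$-tuples of probability measures on
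$D$. The right side of \eqref{sys} defines a map
$\mathcal T_\lambda:\mathcal M\to\mathcal M$. For $u\in\C$,
\[
\E e^{\ii\Re(u\xi_a)}=\exp\sum_b\iint\frac{e^{\ii x\Re(ug)}-1}x\,\lambda_{ab}(dx)\,\mu_b(dg).
\]
The integrand times $1+x$ extends to a bounded continuous function on
$[0,\infty)\times D$. So the law of $\Xi$, and with it $\mathcal T_\lambda\mu$,
is jointly continuous in $(\lambda,\mu)$. The Schauder--Tychonoff theorem gives a
fixed point. Continuity in $\lambda$ will follow from uniqueness and compactness.

Let $\mu$ and $\tilde\mu$ be two solutions. Given couplings $\pi_b$ of $\mu_b$ and
$\tilde\mu_b$, construct $\Xi$ and $\tilde\Xi$ together from Poisson processes of
points $(x,g,\tilde g)$ with intensities $\Pi_{ab}\otimes\pi_b$. Put $G=G[-\Xi]$
and $\tilde G=G[-\tilde\Xi]$. The law of $(G_{aa},\tilde G_{aa})$ is again a
coupling of $\mu_a$ and $\tilde\mu_a$. By the same fixed point argument, we can
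choose the couplings so that this law is $\pi_a$ for every $a$.

Write $h=\sqrt{\Im g\,\Im\tilde g}$. Let $\theta_*\in[0,\infty]$ be the least
$\theta$ such that $|g-\tilde g|\le\theta h$ holds $\pi_a$-almost surely for all
$a$, with $\theta_*=\infty$ if there is no finite one. We must show that
$\theta_*=0$.

Pool the points of all the processes. Their sizes $x$ form a Poisson process with
intensity $\Pi_*=\sum_{a,b}\Pi_{ab}$. They can be realized as the nonzero values
of $\psi(t_k)$, where $t_1<t_2<\cdots$ are the arrival times of a unit Poisson
process and
\[
\psi(s)=\inf\{x>0:\Pi_*((x,\infty))\le s\}.
\]
Given the $t_k$ and the labels $(a,b)$ of the points, the marks $(g,\tilde g)$
have laws $\pi_b$. Call the $k$th point \emph{exceptional} if $t_k<k/9$. The
expected number of exceptional points is at most
\[
\sum_{k\ge1}\frac{(k/9)^k}{k!}\le\sum_{k\ge1}(e/9)^k<\frac12.
\]
The function $\psi$ is finite and nonincreasing on $(0,\infty)$, and
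$\int\min(\psi,1)\,ds=\int\min(x,1)\,\Pi_*(dx)<\infty$. Hence
\[
L=\sum_{a,b}\sigma_{ab}^2+\sum_{k\ge1}\psi(k/9)<\infty.
\]
This nonrandom number bounds the sum of all $\sigma_{ab}^2$ and all
non-exceptional sizes.

Define $h_a$ by the formula for $\xi_a$ with $g$ replaced by $h$. Let
$\xi_a',\tilde\xi_a',h_a'$ be the corresponding sums with the exceptional points
omitted. The disc $D$ has diameter $1/\eta$ and contains $0$, so
$h_a'\le L/\eta$ and $|\xi_a'-\tilde\xi_a'|\le L/\eta$. If $\theta_*<\infty$, we
also have $|\xi_a'-\tilde\xi_a'|\le\theta_*h_a'$. We may assume $L>0$, since
otherwise $\Xi=\tilde\Xi=0$. Then
\[
|\xi_a'-\tilde\xi_a'|\le u(\eta+h_a'),\qquad
u=\min\Big(\frac L{\eta^2},\ \frac L{L+\eta^2}\,\theta_*\Big).
\]
Suppose that every exceptional mark satisfies $|g-\tilde g|\le uh$. By the
Cauchy--Schwarz inequality,
\[
|\xi_a-\tilde\xi_a|\le u(\eta+h_a)\le u\sqrt{(\eta+\Im\xi_a)(\eta+\Im\tilde\xi_a)}.
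\]
Then \eqref{res}, the Cauchy--Schwarz inequality and \eqref{ward} give, for every $b$,
\[
|G_{bb}-\tilde G_{bb}|\le\sum_a|G_{ba}|\,|\xi_a-\tilde\xi_a|\,|\tilde G_{ab}|
\le u\sqrt{\Im G_{bb}\,\Im\tilde G_{bb}}.
\]
Let $p=\max_b\pi_b(|g-\tilde g|>uh)$. A union bound over the exceptional points
now shows that $p\le p/2$. Thus $p=0$ and $\theta_*\le u$. The first term in the
definition of $u$ shows that $\theta_*$ is finite, and the second then forces
$\theta_*=0$.
\end{proof}

\section{Proof of Theorem \ref{iid}}\label{sec4}

\subsection{The limiting profile}

By \eqref{array} and the assumed tightness, Assumptions (a)--(d) hold. Take
$\lambda=\ell/N$ in Lemma~\ref{finite}, with $\Lambda$ large and not an atom of
$\ell$. Condition (2) holds because $\ell([0,\Lambda])=O(\Lambda)$. By
\eqref{array} and \eqref{cent}, $\varepsilon(\hat W,\hat\lambda)\to0$. The first
term of $\tau^\lambda(\Lambda)$ is $\Pi((\Lambda,\infty))$. Let $n\to\infty$ and
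then $\Lambda\to\infty$, and apply Lemma~\ref{rank}. This proves (i).

\subsection{Stable noise}

The map $g\mapsto(-\ii g)^\beta$ is a homeomorphism from $\overline{\C^+}$ onto a
closed convex sector. So for $\mu\in\mathcal M$ we can define
$\gamma=\gamma(\mu)\in(\overline{\C^+})^2$ by
\[
(-\ii\gamma_p)^\beta=\frac1N\sum_{a\in I_p}\int(-\ii g)^\beta\mu_a(dg),\qquad p=1,2.
\]
Let $\Xi$ be built from $\mu$ and the profile $\ell/N$. For $a\in I_p$ and
$u\ge0$, the exponential formula for Poisson sums gives
\[
\E e^{\ii u\xi_a}=\exp\big(-u^\beta(-\ii\gamma_{3-p})^\beta\big)
=\E e^{\ii u\gamma_{3-p}\cE}.
\]
Integrating against $u^{k-1}e^{-u}$ shows that
$\E\varphi(\xi_a)=\E\varphi(\gamma_{3-p}\cE)$ whenever $\varphi(\xi)$ is a
polynomial in $y=(1-\ii\xi)^{-1}$.

This identity extends to every $\varphi$ that is bounded and continuous on
$\overline{\C^+}$ and holomorphic in $\C^+$. Indeed, $y$ ranges over a closed
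disc with one boundary point removed. As a function of $y$, $\varphi$ is the
bounded pointwise limit of its dilations about the center, and each dilation is a
uniform limit of polynomials.

Apply the identity in one coordinate at a time to $m[-\Xi]$ and to
$(r-\ii G[-\Xi]_{aa})^\beta$, and let $r\downarrow0$. We find
\[
\E\,m[-\Xi]=\E\,m[-\Xi_\gamma],\qquad
\E(-\ii G[-\Xi]_{aa})^\beta=\E(-\ii G[-\Xi_\gamma]_{aa})^\beta.
\]
Hence, if $\mu$ solves \eqref{sys}, then $\gamma(\mu)$ solves \eqref{stable} and
gives the stated Stieltjes transform.

Conversely, let $\gamma$ solve \eqref{stable}. The set
$\{\mu\in\mathcal M:\gamma(\mu)=\gamma\}$ is compact and convex. It contains the
tuple of laws of the $G[-\Xi_\gamma]_{aa}$, and by the last display it is
invariant under $\mathcal T_{\ell/N}$. It therefore contains a solution of
\eqref{sys}. By Theorem~\ref{uniq}, $\gamma$ is unique. This proves (ii).

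\subsection{Commuting models}

Suppose $\cE=\sigma^2$. Gaussian noise of variance $\sigma^2$ satisfies (e) with
the same $\ell$, so by (i) the two ESDs are almost surely asymptotic. For
$\sigma>0$, the Gaussian ESD converges by the theorem of \cite{ZBH} recalled in
the Introduction, applied to $R_n/\sigma$ and $\sigma^2T_n$. For $\sigma=0$, the
limit is the law of $st$ under $H$.

Suppose now that $\cE$ is not constant. Fix $y\in(0,c/2)$, and put
$k=\lfloor yN\rfloor$ and $R_n=0$. Let $T_n$ be the orthogonal projection onto
the span of $e_1,\dots,e_k$. Let $T_n'$ be the orthogonal projection onto the span
of the vectors $(e_i+e_{k+i})/\sqrt2$, $i\le k$. These are commuting models with
the same limit $H$. Apart from $n-k$ zeros, their eigenvalues are those of the
Gram matrices of two $k\times N$ matrices with i.i.d.\ entries, namely
\[
w_{ij}\qquad\text{and}\qquad w'_{ij}=(w_{ij}+w_{k+i,j})/\sqrt2.
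\]

We claim that $\sqrt Nw'_{ij}$ satisfies (e) with limit
$\cE'=(\cE_1+\cE_2)/2$. Both summands have modulus at most $1/2$ outside an event
of probability $O(1/N)$. Hence
\[
\E w'_{ij}I_{(|w'_{ij}|\le1)}=\sqrt2\,\E w_{ij}I_{(|w_{ij}|\le1)}+O(1/N)=o(N^{-1/2}).
\]
The cross term $\sum_jw_{1j}\bar w_{k+1,j}$ tends to zero in probability. Indeed,
after truncation at a fixed level $\Lambda$ its mean and variance tend to zero,
and the probability that truncation changes it is small for large $\Lambda$. This
proves the claim. By the strict Jensen inequality,
$\E e^{-\cE'}=(\E e^{-\cE/2})^2<\E e^{-\cE}$. So $\cE$ and $\cE'$ have different laws.

Apply (i) to the first $k\times N$ model, which has $A=0$ and $T=I$. Here
$G[-\Xi]_{aa}=-1/(\zeta+\xi_a)$, and $\mu_a$ depends only on the block containing
$a$. So \eqref{sys} reduces to the system with $n=N=1$ and the nonsymmetric array
$\lambda_{12}=\ell$, $\lambda_{21}=(k/N)\ell$. Let $m_y$ be the function
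$m^\lambda$ of this system with $y$ in place of $k/N$. By Theorem~\ref{uniq},
$m_y(z)$ is continuous in $y\ge0$. Together with tightness, this shows that the
first Gram matrix has almost surely an LSD, with transform $m_y$. In the same way
the second has an LSD, with transform $m_y'$.

At $y=0$ we have $\xi_2=0$, $\mu_2=\delta_{-1/\zeta}$ and $\xi_1=-\cE/\zeta$ in
law. Thus
\[
m_0(z)=\E(\cE-z)^{-1},\qquad m_0'(z)=\E(\cE'-z)^{-1}.
\]
These differ at some $z$. By continuity $m_y(z)\ne m'_y(z)$ for all small $y>0$,
which proves (iii).\qed

\appendix
\section{Appendix}

\begin{lemma}\label{basic}
Let $0<\eta\le\Im\zeta/\|S\|^2$, $\Im V\le0$, $\Im V'\le0$ and $\Im s\ge0$. Write
$Q=Q[V]$ and $G=G[V]$. Then $\|Q\|\le1/\Im\zeta$, and
\begin{gather}
Q[V']-Q=Q[V']S(V-V')SQ=QS(V-V')SQ[V'],\label{res}\\
Q[V-se_ae_a^*]=Q+\frac{s}{1-sG_{aa}}\,QSe_ae_a^*SQ,\label{SM}\\
\Im G\ge G(\eta I-\Im V)G^*,\qquad\Im G\ge G^*(\eta I-\Im V)G.\label{ward}
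\end{gather}
In particular, $G_{aa}$ lies in the disc $D=\{g:\eta|g|^2\le\Im g\}$. For
$g,g'\in D$ and $x\ge0$,
\begin{equation}\label{den}
|1-xgg'|^{-1}\le1+x/\eta^2.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $P=\Im\zeta\,I-S(\Im V)S=-\Im(Q^{-1})$ dominates both $\Im\zeta\,I$
and $S(\eta I-\Im V)S$. The first bound gives the norm estimate. The second gives
\eqref{ward}, because $\Im Q=QPQ^*=Q^*PQ$. Formulas \eqref{res} and \eqref{SM} are
the resolvent identity and the Sherman--Morrison formula. If $g\ne0$, then
$\Im(1/g-xg')\le-\eta$ and $(1-xgg')^{-1}=1+xg'/(1/g-xg')$. This gives \eqref{den}.
\end{proof}

\begin{lemma}\label{rank}
For $n\times N$ matrices $P_1,P_2$ we have
$\|F^{P_1P_1^*}-F^{P_2P_2^*}\|\le\operatorname{rank}(P_1-P_2)/n$. If $X_n$ has
independent rows, then $\|F^{C_n}-\E F^{C_n}\|=O(n^{-1/3})$ almost surely.
\end{lemma}

\begin{proof}
The first statement is \cite[Theorem A.44]{BS}. It shows that changing one row of
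$X_n$ changes $F^{C_n}(x)$ by at most $1/n$. The bounded differences inequality
\cite[Theorem 6.2]{BLM} gives
$\PP(|F^{C_n}(x)-\E F^{C_n}(x)|>n^{-1/3})\le2\exp(-2n^{1/3})$, and likewise for
left limits. Apply this at the quantiles of $\E F^{C_n}$ of orders $k/n$,
$0<k<n$, and use monotonicity and the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}[Efron--Stein inequality {\cite[Theorem 3.1]{BLM}}]\label{ES}
Let $f$ be a square integrable function of finitely many independent variables.
Let $f^{(k)}$ be its value when the $k$th variable is replaced by an independent
copy. Then $\operatorname{Var}f\le\frac12\sum_k\E(f-f^{(k)})^2$.
\end{lemma}

\begin{lemma}[Mecke and perturbation formulas {\cite[Chapters 4 and 19]{LP}}]\label{poisson}
Let $\cP$ be a Poisson process with intensity $s\kappa$, where $\kappa$ is a
finite measure. For bounded measurable $u$ and $f$,
\begin{align*}
\E\sum_{y\in\cP}u(y)f(\cP)&=s\int u(y)\,\E f(\cP+\delta_y)\,\kappa(dy),\\
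\frac d{ds}\E f(\cP)&=\int\E\big[f(\cP+\delta_y)-f(\cP)\big]\,\kappa(dy).
\end{align*}
\end{lemma}

\begin{thebibliography}{99}

\bibitem{ACDGM} B. Au, G. C\'ebron, A. Dahlqvist, F. Gabriel and C. Male.
Freeness over the diagonal for large random matrices.
\emph{Ann. Probab.}, 49:157--179, 2021. arXiv:1805.07045.

\bibitem{BS} Z.D. Bai and J.W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{BDG} S. Belinschi, A. Dembo and A. Guionnet.
Spectral measure of heavy tailed band and covariance random matrices.
\emph{Comm. Math. Phys.}, 289:1023--1055, 2009.

\bibitem{BAG} G. Ben Arous and A. Guionnet.
The spectrum of heavy tailed random matrices.
\emph{Comm. Math. Phys.}, 278:715--751, 2008.

\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"i.
Spectrum of large random reversible Markov chains: heavy-tailed weights on the
complete graph. \emph{Ann. Probab.}, 39:1544--1590, 2011.

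\bibitem{BGM} C. Bordenave, A. Guionnet and C. Male.
Large deviations for macroscopic observables of heavy-tailed matrices.
arXiv:2409.14027, 2024.

\bibitem{BL} C. Bordenave and M. Lelarge.
Resolvent of large random graphs.
\emph{Random Structures Algorithms}, 37:332--352, 2010.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{DS} R.B. Dozier and J.W. Silverstein.
On the empirical distribution of eigenvalues of large dimensional
information-plus-noise-type matrices. \emph{J. Multivariate Anal.}, 98:678--694, 2007.

\bibitem{FL} S. Franz and M. Leone.
Replica bounds for optimization problems and diluted spin systems.
\emph{J. Stat. Phys.}, 111:535--564, 2003.

\bibitem{HLN} W. Hachem, P. Loubaton and J. Najim.
Deterministic equivalents for certain functionals of large random matrices.
\emph{Ann. Appl. Probab.}, 17:875--930, 2007.

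\bibitem{HHB} C. Hu, J. Hu and Z.D. Bai.
Local laws and edge universality for noncentral sample covariance matrices.
arXiv:2608.27307, 2026.

\bibitem{Imb} A. Imbert.
Convergence rate of the diagonal-valued Cauchy-transform for permutation
invariant random matrices. arXiv:2603.02068, 2026.

\bibitem{Jung} P. Jung.
L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton tree.
\emph{Trans. Amer. Math. Soc.}, 370:641--668, 2018.

\bibitem{Kal} O. Kallenberg.
\emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.

\bibitem{LP} G. Last and M. Penrose.
\emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Male} C. Male.
The limiting distributions of large heavy Wigner and arbitrary random matrices.
\emph{J. Funct. Anal.}, 272:1--46, 2017.

\bibitem{MP} V.A. Mar\v{c}enko and L.A. Pastur.
Distribution of eigenvalues for some sets of random matrices.
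\emph{Math. USSR-Sb.}, 1:457--483, 1967.

\bibitem{PT} D. Panchenko and M. Talagrand.
Bounds for diluted mean-fields spin glass models.
\emph{Probab. Theory Related Fields}, 130:319--336, 2004.

\bibitem{Sil} J.W. Silverstein.
Strong convergence of the empirical distribution of eigenvalues of large
dimensional random matrices. \emph{J. Multivariate Anal.}, 55:331--339, 1995.

\bibitem{vSW} P. von Soosten and S. Warzel.
Random characteristics for Wigner matrices.
\emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem{SV} R. Speicher and C. Vargas.
Free deterministic equivalents, rectangular random matrix models, and
operator-valued free probability theory.
\emph{Random Matrices Theory Appl.}, 1:1150008, 2012.

\bibitem{Wen} C.K. Wen, G.M. Pan, K.K. Wong, M.H. Guo and J.C. Chen.
A deterministic equivalent for the analysis of non-Gaussian correlated MIMO
multiple access channels. \emph{IEEE Trans. Inform. Theory}, 59:329--352, 2013.

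\bibitem{ZBH} H. Zhou, Z.D. Bai and J. Hu.
The limiting spectral distribution of large-dimensional general
information-plus-noise-type matrices.
\emph{J. Theoret. Probab.}, 36:1203--1226, 2023. arXiv:2201.12079.

\bibitem{ZZXS} Z. Zhuang, X. Zhang, D. Xu and S. Song.
No eigenvalues outside the limiting support of generally correlated and
noncentral sample covariance matrices.
\emph{IEEE Trans. Inform. Theory}, 2026. arXiv:2507.03356.

\end{thebibliography}
\end{document}
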